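# ORTHOGONALITY PAYS: SPECTRAL GUARANTEES FOR HAAR AND HADAMARD RANDOM FEATURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Orthogonal random features are a common way to speed up kernel ridge regression. Choromanski, Downey and Boots (2018) bounded their spectral error for smooth radial kernels on bounded data. Their explicit bound requires about $\lambda^{-2}$ features at ridge parameter $\lambda$. It covers only Haar blocks of fixed length, and it compares orthogonal with independent features only through upper bounds. Under the same assumptions on the kernel and the data, we show that $\lambda^{-1-o(1)}$ features suffice for any block length. For the Gaussian kernel, $s_\lambda\lambda^{-o(1)}$ suffice, where $s_\lambda$ is the effective dimension. We prove the same guarantees for the fast construction $\mathbf{HD}_1\mathbf{HD}_2\mathbf{HD}_3$, which those authors left open, up to an additive error of about $1/n$ in dimension $n$. For full blocks we also show that the linear part of the Gaussian kernel contributes almost no error of its own. On a natural family of datasets, the actual spectral error of both constructions is then smaller than that of independent features by a factor $n^{1/2-o(1)}$.

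## 1 INTRODUCTION

Random features replace an $N\times N$ kernel matrix by a matrix of low rank (Rahimi & Recht, 2007). Their number determines the size and cost of the resulting model. Drawing the frequencies in orthogonal blocks often reduces this number in practice (Yu et al., 2016).

Choromanski, Downey and Boots (2018), henceforth CDB, used orthogonal features in the ridge regressions that initialize predictive state recurrent networks. Their main result, Theorem 2, concerns the relative spectral error $\widehat\Delta$ of the regularized kernel matrix $\mathbf K+\lambda N\mathbf I$. Let $\sigma_{\min}$ be the least eigenvalue of this matrix. For $m$ independent frequencies they obtain

$$\mathbb P[\widehat\Delta>a]\le N^2\exp(-Cma^2\sigma_{\min}^2/N^2).\tag{1}$$

For Haar blocks of fixed length in sufficiently large dimension, they obtain a strictly smaller bound.

This leaves three questions. Can the number of features be tied to the effective dimension? Does a spectral guarantee hold for the Hadamard construction, whose blocks use only $3n$ random signs for their directions? And is the error itself smaller than for independent features, by a substantial factor?

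We answer the first question for the Gaussian kernel and the second for all smooth radial kernels. For the third, we give a condition on the data under which the gain is polynomial in the dimension. The main step is a matrix concentration inequality for polynomial functions of the rows of $\mathbf{HD}_1\mathbf{HD}_2\mathbf{HD}_3$. It needs no Gaussian diagonal, random permutation or random choice of rows.

## 2 RELATED WORK

Yu et al. (2016) introduced both orthogonal constructions. Choromanski et al. (2018) studied the Haar construction for general radial kernels, including its spectral properties. Lin et al. (2020) used negative dependence to extend the guarantee of CDB to all radial kernels, and replaced the union bound over pairs of points by uniform convergence. Passing from entrywise to spectral error in this way costs order $\lambda^{-2}$ features.

For independent frequencies, Avron et al. (2017) showed that $O(\lambda^{-1}a^{-2}\log s_\lambda)$ features suffice, and that leverage sampling replaces $\lambda^{-1}$ by $s_\lambda$. Ahle et al. (2020) obtain effective-dimension bounds for the Gaussian kernel on bounded data with tensor sketches, which are not Fourier features. Mahabadi et al. (2026) prove nearly subgaussian pointwise bounds for Fastfood, which has a Gaussian diagonal. They note the lack of a comparable bound for the sign-only construction. Three sign layers have recently been analyzed for linear embeddings (Sun & Xu, 2026) and for quantization (Ben-Basat et al., 2026).

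Several of our tools are borrowed.

- Controlling independent features by polynomial approximation and hypercontractivity is in the spirit of Mei et al. (2022). We claim no novelty for the upper bound in the independent case.
- Lemma 1(b) is the argument of Rudelson (1999).
- The comparison of Haar and Gaussian matrices by conditioning follows Marcus & Pisier (1981) and Tropp (2012).
- Lemma 2 uses standard decoupling by random coloring and the iterated Khintchine inequality (Haagerup & Pisier, 1993; Bandeira et al., 2024).

## 3 ORTHOGONAL RANDOM FEATURES

By a theorem of Schoenberg (1938), a normalized continuous radial basis function (RBF) kernel that is positive definite in every dimension has the form

$$K(x,y)=\mathbb E\cos(w^\top(x-y)),\qquad w=\sqrt\tau\,g.$$

Here $g\sim\mathcal N(0,\mathbf I_n)$, and $\tau\ge0$ is independent of $g$. We write $\mu$ for the law of $w$. The Gaussian kernel has $\tau=1$, after the bandwidth is absorbed into the data.

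**Definition 1 (smooth RBFs).** *The kernel is smooth if $\mathbb Ee^{y\tau}<\infty$ for all $y>0$.*

This includes the smooth RBFs of CDB. Their moment condition, applied to $|w|^2$ as in their Gaussian example and their proof, gives $\mathbb E\tau^j\le j!\,o(1)^j$.

Given data $x_1,\dots,x_N\in\mathbb R^n$ with $n\ge2$, the approximate kernel matrix is

$$\widehat{\mathbf K}_{jj'}=\frac1m\sum_{i=1}^m\cos(w_i^\top(x_j-x_{j'})),\qquad w_i=\rho_i\omega_i .$$

The lengths $\rho_i$ are independent copies of $|w|/\sqrt n$. The directions $\omega_i$ are independent of the lengths and come in independent blocks of length $l\le n$, where $l$ divides $m$. Each block consists of the first $l$ rows of $\sqrt n\,\mathbf G$, for one of two choices of $\mathbf G$.

- **Continuous-orthogonal:** $\mathbf G$ is Haar distributed on $O(n)$. Taking $l=1$ gives independent features.
- **Discrete-orthogonal:** $n$ is a power of two and $\mathbf G=\mathbf{HD}_1\cdots\mathbf{HD}_k$. Here $\mathbf H$ is the normalized Walsh–Hadamard matrix, and the $\mathbf D_i$ are independent diagonal matrices of uniform signs.

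These are the two constructions of CDB. A discrete block can be applied in time $O(kn\log n)$.

## 4 THE THEORY OF RIDGE REGRESSION WITH ORTHOGONAL FEATURES

Fix $\lambda>0$ and put

$$\mathbf A=(\mathbf K+\lambda N\mathbf I)^{-1},\qquad s_\lambda=\operatorname{Tr}(\mathbf{AK}),\qquad L=\max(1,N/\sigma_{\min}),\qquad\Lambda=2mL.$$

Then $s_\lambda\le L\le\max(1,1/\lambda)$. The spectral error is

$$\widehat\Delta=\|\mathbf A^{1/2}(\widehat{\mathbf K}-\mathbf K)\mathbf A^{1/2}\|.$$

It is the least $\Delta$ such that $(1-\Delta)\mathbf A^{-1}\preceq\widehat{\mathbf K}+\lambda N\mathbf I\preceq(1+\Delta)\mathbf A^{-1}$.

Suppose the labels are a vector $\mathbf f^*$ plus independent centered Gaussian noise of variance $\sigma^2$. Let $\mathcal R(\widehat f)$ be the in-sample mean squared error of ridge regression with $\widehat{\mathbf K}$, averaged over the noise. The usual risk bound for the exact kernel is $\bar{\mathcal R}=\lambda\mathbf f^{*\top}\mathbf A\mathbf f^*+\sigma^2s_\lambda/N$.

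**Theorem 1** (Avron et al., 2017). *If $\|\mathbf K\|\ge1$ and $\widehat\Delta\le a<1$, then*

$$\mathcal R(\widehat f)\le\frac{\bar{\mathcal R}}{1-a}+\frac a{1+a}\,\frac{\operatorname{rank}\widehat{\mathbf K}}N\,\sigma^2 .$$

### 4.1 The advantage of orthogonal features

Like CDB, we assume that the data lie in a ball of fixed radius $r$. By translation invariance we may center it at the origin.

The Gaussian kernel splits by degree as $K=\sum_{d\ge0}K_d$, where

$$K_d(x,y)=e^{-(|x|^2+|y|^2)/2}(x^\top y)^d/d!.$$

Put $\bar{\mathbf K}_d=\mathbf A^{1/2}\mathbf K_d\mathbf A^{1/2}$ and $\bar{\mathbf K}_{\rm odd}=\bar{\mathbf K}_3+\bar{\mathbf K}_5+\cdots$.

**Definition 2.** *For the Gaussian kernel, let*

$$s_{\rm ort}=1+\sum_{d\ne1}\operatorname{Tr}\bar{\mathbf K}_d+\|\bar{\mathbf K}_{\rm odd}\|\operatorname{Tr}\bar{\mathbf K}_1,\qquad s_{\rm lin}=\|\bar{\mathbf K}_1\|\big(\operatorname{Tr}\bar{\mathbf K}_1-\|\bar{\mathbf K}_1\|\big).$$

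We always have $s_{\rm ort}\le1+s_\lambda$. The linear part enters $s_{\rm ort}$ only through its interaction with the higher odd degrees.

**Theorem 2 (spectral approximation).** *Fix a smooth RBF, $r>0$, $k\ge3$ and $\eta\in(0,1)$. There is a constant $C_0$, depending only on these, such that the following holds for all $n,N,\lambda,l,m$ and all data in the ball of radius $r$. Let $s$ be any applicable value among*

$$s=\begin{cases}1+L&\text{for any smooth RBF},\\ 1+s_\lambda&\text{for the Gaussian kernel},\\ s_{\rm ort}&\text{for the Gaussian kernel with } l=n.\end{cases}$$

*Let $\beta=0$ for continuous-orthogonal features and $\beta=n^{-(k-1)/2}$ for discrete-orthogonal features. Put*

$$a_0=C_0\Lambda^\eta\big(\sqrt{s/m}+\beta\big).$$

*Then, whenever $a_0\le a\le1$,*

$$\mathbb P[\widehat\Delta_{\rm ort}>a]\le\min\Big\{\Lambda^{-1/\eta},\ \exp\Big(-\frac{ma^2}{24\,lL}\Big)\Big\}.\tag{2}$$

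Thus $m=sa^{-2}(L/a)^{o(1)}$ frequencies suffice for any accuracy $a$ above the bias term. The bound (1) needs order $L^2a^{-2}\log N$. In the fixed-$l$ setting of CDB, (2) also multiplies the exponent of (1) by order $L$ and removes the prefactor $N^2$.

If $\mathbf K$ has $d$ eigenvalues of size at least $\lambda N$, every approximation with $\widehat\Delta<1/2$ has rank at least $d$. So for constant accuracy and $d$ comparable to $s_\lambda$, the Gaussian count is optimal among all feature maps up to a factor $L^{o(1)}$.

The next result shows that independent features do pay for the linear part.

**Theorem 3 (lower bound for independent features).** *For the Gaussian kernel, data as above and $m\ge n$,*

$$\widehat\Delta_{\rm iid}\ge\tfrac12\sqrt{s_{\rm lin}/m}-C_0\Lambda^\eta\sqrt{s_{\rm ort}/m}$$

*with probability at least $1-\Lambda^{-1/\eta}-2e^{-s_{\rm lin}/16}$.*

Finally, Theorem 2 gives a risk bound for both constructions.

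**Theorem 4.** *In the setting of Theorem 2, let $a_0\le a<1$. The probability that $\mathcal R(\widehat f)>\bar{\mathcal R}/(1-a)+2am\sigma^2/N$ is at most the right side of (2).*

## 5 AN EXAMPLE

### 5.1 Isotropic data

Take the Gaussian kernel and any dataset with

$$|x_j|=r,\qquad \frac1N\sum_jx_jx_j^\top=\frac{r^2}n\mathbf I .$$

Let $\lambda=r^2/n$, $n\ge20$ and $n^{-1/2}\le r\le1/2$. Small $r$ corresponds to a wide bandwidth. The data lie in the unit ball, so one constant $C_0$ serves for all such $r$. Also $L\le n^2$.

We have $\operatorname{Tr}\bar{\mathbf K}_0\le1$ and $\sum_{d\ge2}\operatorname{Tr}\bar{\mathbf K}_d\le r^4/(2\lambda)=nr^2/2$. The Gram matrix of the data has norm $\lambda N$. Schur's bound for entrywise products therefore gives $\|\bar{\mathbf K}_{\rm odd}\|\le\sum_{d\ge3}r^{2d-2}/d!\le r^4$. Since $\operatorname{Tr}\bar{\mathbf K}_1\le n$, it follows that $s_{\rm ort}\le3nr^2$.

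From $\mathbf K\succeq\mathbf K_1$ we get $s_\lambda\ge n/(1+e^{r^2})\ge0.43n$. Hence $\operatorname{Tr}\bar{\mathbf K}_1\ge n/4$. This matrix has rank at most $n$, so $\|\bar{\mathbf K}_1\|\ge1/4$ and $s_{\rm lin}\ge n/32$.

Now let $r\le n^{-\delta}$ for a fixed $\delta>0$, and let $l=n\le m\le n^2$. By Theorems 2 and 3, with probability tending to one as $n\to\infty$,

$$\widehat\Delta_{\rm ort}\le n^{o(1)}\,r\sqrt{n/m},\qquad\widehat\Delta_{\rm iid}\ge\tfrac1{12}\sqrt{n/m}.$$

This holds for Haar blocks and for $\mathbf{HD}_1\mathbf{HD}_2\mathbf{HD}_3$. At $r=n^{-1/2}$ the actual errors differ by a factor of at least $n^{1/2-o(1)}$.

### 5.2 Discussion

The constant $C_0$ is large, and the proof relies on the radius bound. The factor $\Lambda^\eta$ hides constant-factor differences, so we do not claim that orthogonal features win on every dataset. When $s$ is comparable to $L$, the bound of Avron et al. for independent features has a smaller, logarithmic overhead.

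For Haar blocks with $L$ large and $m$ polynomial in $L$, the condition $a\ge a_0$ loses nothing against (1). With $\eta$ small, the right side of (1) exceeds one for $a<a_0$.

## 6 CONCLUSIONS

On bounded data, both orthogonal constructions approximate the Gaussian kernel matrix with a number of features governed by the effective dimension. Three sign layers are enough, and each further layer reduces the bias bound by a factor $\sqrt n$. Full blocks cancel most of the error in the linear part of the kernel, which can give a polynomial advantage over independent sampling. We do not know whether two layers suffice.

# APPENDIX

## 7 PROOF OF THEOREM 2

We first treat polynomial features of degree at most $t$, working in $L^p$. The integers $p,t\ge2$ are chosen in Section 7.5.

Constants $C$ depend only on $k$. We write

$$X\lesssim Y\quad\text{for}\quad X\le(2p)^{Ct}m^{C/p}\,Y.$$

In the discrete case we assume, for a sufficiently large constant $C_1$, that

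$$n\ge(C_1t)^{48}.\tag{3}$$

This will follow from $a_0\le1$.

The symbol $|\cdot|$ denotes the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|$ denotes the operator norm. For random $X$, we write $\|X\|_p$ for the $L^p$ norm of $\|X\|$, and $\|X\|_{p,p}$ for the $L^p$ norm of its Schatten $p$-norm. The sphere always has radius $\sqrt n$, and $\mathbb E_\circ$ is the uniform average over it.

### 7.1 Tools and the main estimate

**Hypercontractivity** (O'Donnell, 2014). A polynomial $f$ of degree at most $d$ in independent signs or standard Gaussians satisfies $\|f\|_q\le q^{d/2}\|f\|_2$ for $q\ge2$. Minkowski's inequality extends this to vector-valued $f$. On the sphere it holds with an extra factor $d+1$: apply the Gaussian case to each homogeneous harmonic component and separate out the radius.

**Noncommutative Khintchine inequality** (Lust-Piquard; see Pisier, 2003, §9.8). For fixed matrices $X_i$ and independent signs $\varepsilon_i$, the norm $\|\sum\varepsilon_iX_i\|_{p,p}$ is at most $C\sqrt p$ times the larger Schatten $p$-norm of the block row and the block column formed by the $X_i$.

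**Lemma 1.** *Let $X_i$ be at most $m$ independent symmetric random matrices with finite $p$-th moments, and let $Z=\sum(X_i-\mathbb EX_i)$.*

*(a) $\|Z\|_p\lesssim(\sum\|X_i\|_{p,p}^2)^{1/2}$.*

*(b) Suppose $X_i\succeq0$, their ranks sum to at most $m$, $\|X_i\|_p\le\xi$ and $\|\sum\mathbb EX_i\|\le\zeta$. Then $\|Z\|_p\lesssim\sqrt{\xi\zeta}+\xi$.*

*Proof.* Symmetrization and Khintchine give $\|Z\|_p\le C\sqrt p\,\|(\sum X_i^2)^{1/2}\|_{p,p}$. The triangle inequality with exponent $p/2$ gives (a).

In (b), $\sum X_i^2$ has rank at most $m$ and is dominated by $\max_i\|X_i\|\sum X_i$. Hence $\|Z\|_p\lesssim\sqrt{\xi(\|Z\|_p+\zeta)}$, and solving for $\|Z\|_p$ proves the claim. □

Sections 7.2 and 7.3 prove the following estimate.

**Proposition 1.** *Let $h$ be a vector-valued polynomial of degree at most $t$, and put $S=\mathbb E_\circ hh^\top$. For both constructions, $\|h(\omega_i)\|_{2p}^2\lesssim\operatorname{Tr}S$. If $S\preceq I$ and $s\ge\max(1,\operatorname{Tr}S)$, then*

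$$\Big\|\frac1m\sum_ih(\omega_i)h(\omega_i)^\top-S\Big\|_p\lesssim\sqrt{\frac sm}+\frac sm+\beta.\tag{4}$$

### 7.2 Continuous-orthogonal directions

The moment bound is hypercontractivity on the sphere.

On the sphere write $F=hh^\top-S=\sum_{j=1}^{2t}F_j$, with $F_j$ harmonic and homogeneous of degree $j$. For independent uniform directions $\tilde\omega_i$, Lemma 1(b) gives

$$\Big\|\sum_iF(\tilde\omega_i)\Big\|_p\lesssim\sqrt{ms}+s.\tag{5}$$

If $n\le t$, group the $\omega_i$ by their position in the block. This gives $l\le t$ sums of independent terms, and (4) follows. So assume $n>t$.

For $y\in(-1,1)$, the Poisson kernel is a Markov operator that multiplies $F_j$ by $y^j$ and preserves the uniform measure. By Jensen's inequality, (5) also holds for $\sum_jy^jF_j$. The coefficients of a polynomial of degree $2t$ are at most $C^t$ times its supremum on $(-1,1)$, and by duality this is true in any normed space. So (5) holds for each $F_j$.

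Write independent standard Gaussian vectors as $g_i=\tilde\rho_i\tilde\omega_i$. Then $F_j(g_i)=\tilde\rho_i^{\,j}F_j(\tilde\omega_i)$, and

$$\|\max_i\tilde\rho_i^{\,j}\|_p\le m^{1/p}\big(1+C\sqrt{pj/n}\big)^j\lesssim1.$$

The contraction principle for independent centered summands gives $\|\sum_iF_j(g_i)\|_p\lesssim\sqrt{ms}+s$.

For each block, take the polar decomposition $UR$ of an $n\times n$ standard Gaussian matrix. Set $g_i=URe_i$ and $\omega_i=\sqrt n\,Ue_i$ for $i\le l$. The matrix $U$ is Haar and independent of $R$, and the law of $R$ is invariant under orthogonal conjugation.

The map $f\mapsto\mathbb Ef(R\,\cdot)$ therefore commutes with $O(n)$. Homogeneous polynomials of degree $j$ decompose under $O(n)$ without multiplicity, so this map acts on the harmonic ones as a scalar $\gamma_j$. Testing it on $(x_1+\mathrm ix_2)^j$ at the point $(e_1-\mathrm ie_2)/2$ gives

$$\gamma_j=\mathbb E\Big(\frac{R_{11}+R_{22}}2\Big)^j\ge\Big(\frac{\mathbb E\operatorname{Tr}R}n\Big)^j\ge(n/3)^{j/2}.$$

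The last step is Hölder's inequality, with $\mathbb E\operatorname{Tr}R^2=n^2$ and $\mathbb E\operatorname{Tr}R^4=n^2(2n+1)$.

Thus $\mathbb E[F_j(g_i)\mid U]=\gamma_jn^{-j/2}F_j(\omega_i)$. Conditioning on all the Haar factors, we obtain

$$\Big\|\sum_iF_j(\omega_i)\Big\|_p\le3^{j/2}\Big\|\sum_iF_j(g_i)\Big\|_p .$$

Summing over $j$ proves (4).

### 7.3 Discrete-orthogonal directions

Index the coordinates by $\Gamma=\mathbb F_2^{\log_2n}$. Let $\chi_i(a)=(-1)^{i\cdot a}$, so that $\mathbf H_{ia}=\chi_i(a)/\sqrt n$. If $\varepsilon$ is the diagonal of $\mathbf D_1$, then

$$\omega_i=M(\chi_i\varepsilon),\qquad M=\mathbf D_k\mathbf H\cdots\mathbf D_2\mathbf H,$$

where $\chi_i\varepsilon$ is the entrywise product. Lemma 2 uses $\varepsilon$ to prove concentration when the Walsh coefficients of $h\circ M$ are well spread. Lemmas 3 and 4 show that two more layers spread them.

Let $I\subseteq\Gamma$ be a subgroup of size $l\le m$. For $T\subseteq\Gamma$, let $[T]$ be the class of $\sum_{a\in T}a$ in $\Gamma/I^\perp$. There are $l$ classes.

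**Lemma 2.** *Let $g(\varepsilon)=\sum_{|T|\le t}\hat g_T\varepsilon^T$ be vector-valued, where $\varepsilon^T=\prod_{a\in T}\varepsilon_a$. Let $\hat g$ be the matrix with columns $\hat g_T$. Let $\theta_c$ be the sum of $|\hat g_T|^2$ over all $T$ that contain a nonempty subset of class $c$, and put $\theta=\max_c\theta_c+|\hat g|^2/l$. Then*

$$\Big\|\frac1l\sum_{i\in I}g(\chi_i\varepsilon)g(\chi_i\varepsilon)^\top-\hat g\hat g^\top\Big\|_{p,p}\lesssim\|\hat g\|\sqrt\theta+\theta .$$

*Proof.* By orthogonality of characters, the matrix on the left equals

$$\sum\hat g_{U\cup P}\,\hat g_{U\cup Q}^\top\,\varepsilon^P\varepsilon^Q .$$

The sum is over pairwise disjoint $U,P,Q$ with $[P]=[Q]$ and $P\cup Q\ne\emptyset$. There are at most $(t+1)^3$ choices of sizes, so fix $|U|=u$, $|P|=j$, $|Q|=j'$. Put $d=j+j'$.

Color the elements of $\Gamma$ independently. Color $0$ has probability $1/2$, and each color $1,\dots,d$ has probability $1/(2d)$. Keep a triple if $U$ has color $0$, $P$ has one element of each color $1,\dots,j$, and $Q$ has one element of each remaining color. Every triple is kept with the same probability,

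$$2^{-u}j!\,j'!/(2d)^d\ge C^{-t}.$$

By Jensen's inequality, it suffices to bound the kept sum for a fixed coloring.

That sum is multilinear in $d$ independent sign vectors. Applying Khintchine $d$ times bounds it by $(C\sqrt p)^d$ times the largest Schatten $p$-norm of a flattening. A flattening assigns each nonzero color to the rows or to the columns, which splits $P=P_1\cup P_2$ and $Q=Q_1\cup Q_2$. Its block in row $(P_1,Q_1)$ and column $(P_2,Q_2)$ is

$$\mathbf 1\{[P_1\cup Q_1]=[P_2\cup Q_2]\}\sum_U\hat g_{U\cup P}\,\hat g_{U\cup Q}^\top .$$

The flattening is therefore block diagonal with respect to the common class $c$. For unit vectors $y,y'$ supported on class $c$, its bilinear form is

$$\sum_{U,P_2,Q_1}\Big(\sum_{P_1}\langle y_{P_1,Q_1},\hat g_{U\cup P_1\cup P_2}\rangle\Big)\Big(\sum_{Q_2}\langle y'_{P_2,Q_2},\hat g_{U\cup Q_1\cup Q_2}\rangle\Big).$$

We apply Cauchy–Schwarz and bound the sum of squares of each bracket. The coloring determines how a set splits, so no column of $\hat g$ is counted twice.

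- If $P_1$ has positive size, then for fixed $Q_1$ only sets with $[P_1]=c+[Q_1]$ contribute. The first sum of squares is at most $\theta$.
- If $P_1$ is empty, the first sum of squares is at most $\|\hat g\|^2$.
- The same two statements hold for the second bracket and $Q_2$.
- If $P_1$ and $Q_2$ are both empty, we may restrict the outer sum to $[P_2]=[Q_1]=c$. One of these two sets is nonempty, so one of the sums of squares is again at most $\theta$.

In all cases the operator norm is at most $\|\hat g\|\sqrt\theta+\theta$. Cauchy–Schwarz in $U$ bounds the Euclidean norm of the flattening by $|\hat g|^2\le l\theta$. Interpolating between these two norms, its Schatten $p$-norm is at most $l^{2/p}(\|\hat g\|\sqrt\theta+\theta)$. □

We identify a scalar homogeneous polynomial of degree $j$ with the symmetric tensor $f=(f_\alpha)_{\alpha\in\Gamma^j}$ such that $f(x)=\langle f,x^{\otimes j}\rangle$. Harmonic polynomials correspond to traceless tensors. The tensor of $f\circ\mathbf{DH}$ is $(\mathbf{HD})^{\otimes j}f$.

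Let $W_v(f)$ be the sum of $f_\alpha^2$ over all $\alpha$ with $\alpha_1=\alpha_2,\dots,\alpha_{2v-1}=\alpha_{2v}$. The *odd set* of a tuple is the set of values that occur in it an odd number of times. Two products of independent signs are orthogonal unless their index tuples have the same odd set.

**Lemma 3.** *Let $f$ be symmetric and traceless of order $j$. For independent sign matrices $\mathbf D,\mathbf D'$, put $f'=(\mathbf{HD})^{\otimes j}f$ and $f''=(\mathbf{HD}')^{\otimes j}f'$.*

*(a) For $1\le v\le j/2$, $\ \mathbb EW_v(f')\le(9v)^vn^{-\lceil v/2\rceil}|f|^2$.*

*(b) For $1\le V\le j$ and $b\in\Gamma^V$, the slice with first indices $b$ satisfies $\mathbb E|f''_{b,\cdot}|^2\le(CV)^{3V}n^{-V+\lfloor V/4\rfloor}|f|^2$.*

*(c) For $1\le u\le j$ and $c\in\Gamma$, $\ \mathbb E\sum_{\alpha_1+\dots+\alpha_u=c}(f''_\alpha)^2\le10u|f|^2/n$.*

*Proof.* (a) Let $d_a$ be the signs of $\mathbf D$. The transform is orthogonal on the last $j-2v$ indices, so Parseval's identity on $\Gamma^v$ gives

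$$W_v(f')=n^{-v}\sum_{c\in\Gamma^v}\Big|\sum_{a\in\Gamma^v}f_{a_1,a_1+c_1,\dots,a_v,a_v+c_v,\cdot}\prod_{i=1}^vd_{a_i}d_{a_i+c_i}\Big|^2 .$$

If some $c_i=0$, the inner sum vanishes because $f$ is traceless. Fix $c$ with no zero entry. We count the tuples $a$ for which the sign product has a given odd set $O$.

The pairs $\{a_i,a_i+c_i\}$ are the edges of a loopless multigraph whose vertices of odd degree form $O$. A component that avoids $O$ has at least two edges, so there are at most $\lfloor v/2\rfloor$ such components. Choose a root edge in each component, touching $O$ if possible, and attach the other edges one at a time. Each edge then has one of three descriptions:

- it is a free root;
- it is a root with a specified endpoint at a specified vertex of $O$ (at most $4v$ options);
- it has a specified endpoint at a specified endpoint of its parent edge (at most $4v$ options).

These descriptions and the positions of the free roots determine $a$. The count is thus at most $(9v)^vn^{\lfloor v/2\rfloor}$. Cauchy–Schwarz within each odd set, followed by summation over $c$, proves (a).

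(b) Let $d'_a$ be the signs of $\mathbf D'$. Then

$$|f''_{b,\cdot}|^2=n^{-V}\Big|\sum_{a\in\Gamma^V}f'_{a,\cdot}\prod_i\chi_{b_i}(a_i)d'_{a_i}\Big|^2.$$

A given odd set of size $V-2v$ arises from at most $V!\,n^v$ tuples. Each such tuple contains $v$ disjoint pairs of equal entries. By Cauchy–Schwarz and the symmetry of $f'$,

$$\mathbb E_{\mathbf D'}|f''_{b,\cdot}|^2\le n^{-V}\sum_{0\le v\le V/2}V!\,n^vV^{2v}W_v(f'),$$

where $W_0(f')=|f|^2$. Now apply (a).

(c) Expand the indicator of $\alpha_1+\dots+\alpha_u=c$ in characters. The matrix $\mathbf H\operatorname{diag}(\chi_i)\mathbf H$ is translation by $i$. So the sum in (c) equals

$$\frac1n\sum_{i\in\Gamma}\chi_i(c)\sum_{a\in\Gamma^u}\langle f'_{a,\cdot},f'_{a+i,\cdot}\rangle\prod_{q=1}^ud'_{a_q}d'_{a_q+i},$$

where $a+i$ is $a$ with every entry translated by $i$. A term survives averaging over $\mathbf D'$ only if the odd set $O$ of $a$ satisfies $O+i=O$. If $O\neq\emptyset$, at most $u$ values of $i$ qualify. If $O=\emptyset$, then $a_1$ equals another entry of $a$.

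Bound each inner product by the mean of the two squared norms. The average over $\mathbf D'$ is then at most $u|f|^2/n+(u-1)W_1(f')$, and (a) finishes the proof. □

For $f$ homogeneous of degree $j$, put

$$\|f\|_*^2=j!\,|f|^2=\sum_{|\gamma|=j}(\partial^\gamma f)^2/\gamma!,$$

where $\gamma$ ranges over multi-indices. This norm is rotation invariant. For harmonic $f$ it is the Gaussian $L^2$ norm, so

$$\|f\|_*^2=\kappa_j\,\mathbb E_\circ f^2,\qquad\kappa_j=\prod_{i=0}^{j-1}(1+2i/n)=1+O(j^2/n)\quad(j\le2t).\tag{6}$$

Write $\|\cdot\|_\square$ for the $L^2$ norm on $\{\pm1\}^n$. Let $f_{\rm low}$ be the part of the Walsh expansion of $f$ of degree less than $j$.

**Lemma 4.** *Let $f$ be harmonic and homogeneous of degree $1\le j\le2t$, and let $g=f\circ M$. Then*

$$\mathbb E\|g_{\rm low}\|_\square^2\lesssim\|f\|_*^2/n,\qquad|\mathbb Ef(M\varepsilon)|\lesssim\beta\|f\|_* .$$

*Proof.* Apply Lemma 3(b) to the layers $\mathbf D_3,\mathbf D_2$, conditioning on any others. For $V\ge1$ it gives

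$$\big(\mathbb E\|\partial_{b_1}\cdots\partial_{b_V}g\|_*^2\big)^{1/2}\le(Cj)^{2V}n^{-(V-\lfloor V/4\rfloor)/2}\|f\|_* .\tag{7}$$

*First claim.* The operator $\mathcal Ng(\varepsilon)=\frac12\sum_b(g(\varepsilon)-g(\varepsilon-2\varepsilon_be_b))$ multiplies $\varepsilon^T$ by $|T|$. Expand it by Taylor's formula. The first-order term is $jg$ by homogeneity, and the second-order term vanishes by harmonicity. Since $2^{u-1}/u!\le1$,

$$\|g_{\rm low}\|_\square\le\|(j-\mathcal N)g\|_\square\le\sum_{u\ge3}\sum_b\|\partial_b^ug\|_\square .$$

Each $g'=\partial_b^ug$ is again harmonic and homogeneous, and $\|g'\|_\square\le\|g'\|_*+\|g'_{\rm low}\|_\square$. Iterating gives

$$\|g_{\rm low}\|_\square\le\sum_{v\ge1}\ \sum_{u_1,\dots,u_v\ge3}\ \sum_{b_1,\dots,b_v}\|\partial_{b_1}^{u_1}\cdots\partial_{b_v}^{u_v}g\|_* .$$

At most $2^Vn^{\lfloor V/3\rfloor}$ terms have total order $V$. By (7),

$$\big(\mathbb E\|g_{\rm low}\|_\square^2\big)^{1/2}\le\|f\|_*\sum_{V\ge3}(Cj)^{2V}n^{-\nu_V},\qquad\nu_V=\frac{V-\lfloor V/4\rfloor}2-\lfloor V/3\rfloor .$$

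The exponent $\nu_V$ is at least $V/24$ and is a multiple of $1/2$, so it is also at least $1/2$. By (3), $(Cj)^2\le n^{1/24}/2$. Splitting the series at $V=12$ bounds it by $(Cj)^{24}n^{-1/2}$.

*Second claim.* We first reduce to $k=3$. Put $\Pi f=\mathbb E(f\circ\mathbf D)$ and $\mathcal Af=\mathbb E(f\circ\mathbf{DH})$. Both maps preserve harmonicity, $\mathcal A=\mathcal A\Pi$, and

$$\mathbb Ef(M\varepsilon)=\mathbb E(\mathcal A^{k-1}f)(\varepsilon).$$

The projection $\Pi$ keeps only entries with empty odd set. Hence Jensen's inequality and Lemma 3(a) give $|\Pi\mathcal Af|^2\le9j|f|^2/n$. Since $\mathcal A^{k-1}=\mathcal A^2(\Pi\mathcal A)^{k-3}$, it is enough to prove the claim for $k=3$.

The expectation vanishes for odd $j$ and for $j=2$.

For $j=4$, put $J(f)=\sum_af_{aaaa}$. Tracelessness gives $\mathbb Ef(\varepsilon)=-2J(f)$, and therefore $J(\mathcal Af)=\sum_b\mathbb Ef(\mathbf{DH}e_b)=-2J(f)/n$. Thus $|\mathbb Ef(M\varepsilon)|=8|J(f)|/n^2\le8n^{-3/2}|f|$.

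For even $j\ge6$, use $\log\cosh y=y^2/2+\sum_{u\ge2}c_uy^{2u}$, where $|c_u|\le1$. Since $g$ is harmonic,

$$\mathbb E_\varepsilon g(\varepsilon)=\Big[\prod_b\cosh(\partial_b)\,g\Big](0)=\Big[\exp\Big(\sum_b\sum_{u\ge2}c_u\partial_b^{2u}\Big)g\Big](0).$$

This is a combination of at most $2^jn^{\lfloor j/4\rfloor}$ derivatives of order $j$, with coefficients at most one in absolute value. By (7), its expectation has absolute value at most

$$(Cj)^{2j}n^{-(j-3\lfloor j/4\rfloor)/2}\|f\|_* .$$

Here $(j-3\lfloor j/4\rfloor)/2\ge\max(1,j/8)$. By (3) the bound is at most $(Cj)^{16}\|f\|_*/n$. □

*Proof of Proposition 1 in the discrete case.* On the sphere write $h=\sum_{j\le t}h_j$, with $h_j$ harmonic and homogeneous. Let $\hat g$ be the Walsh coefficient matrix of $h\circ M$.

Let $\Phi$ be the matrix with columns $\partial^\gamma(h_j\circ M)/\sqrt{\kappa_j\gamma!}$, for $|\gamma|=j\le t$. By (6), $\Phi\Phi^\top=S$. Identify sets with multi-indices having entries in $\{0,1\}$, pad $\hat g$ with zero columns, and put $E=|\hat g-\Phi|$.

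The two matrices differ in three ways: by the low Walsh parts, by the columns with a repeated index, and by the factors $\kappa_j$. These are controlled by Lemma 4, Lemma 3(a) with $v=1$, and (6), applied to each coordinate of $h$. So $\mathbb EE^2\lesssim\operatorname{Tr}S/n$. The entries of $\hat g-\Phi$ have degree at most $kt$ in the signs, and hypercontractivity gives

$$\|E\|_{2p}^2\lesssim\operatorname{Tr}S/n.\tag{8}$$

In particular $\mathbb E|h(\omega_i)|^2=\mathbb E|\hat g|^2\lesssim\operatorname{Tr}S$. Hypercontractivity now gives the moment bound of the proposition.

Assume next that $S\preceq I$. Then

$$\|\hat g\|\le1+E,\qquad|\hat g\hat g^\top-S|\le2E+E^2.\tag{9}$$

We estimate $\theta_c$ for a subgroup of size $l$. The low parts contribute $\lesssim s/n$ in expectation. If $f''$ is a coordinate of $h_j\circ M$, its Walsh coefficients of degree $j$ contribute at most

$$\sum_{u=1}^j\binom ju\,j!\sum_{\alpha_1+\dots+\alpha_u\in c}(f''_\alpha)^2 .$$

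The class $c$ has $n/l$ elements, so Lemma 3(c) gives $\mathbb E\theta_c\lesssim s/l$. Hypercontractivity gives the same bound in $L^p$. The maximum over $c$ costs $l^{1/p}$, so $\|\theta\|_p\lesssim s/l$.

Let $Y$ be the sum of $h(\omega_i)h(\omega_i)^\top$ over this subgroup. Apply Lemma 2 conditionally on $M$, and then use (8) and (9). This gives

$$\|Y-lS\|_{p,p}\lesssim\sqrt{ls}+s.\tag{10}$$

The sum over a coset has the same law. For general $l$, the first $l$ indices form a disjoint union of at most $1+\log_2l\lesssim1$ cosets of subgroups. So (10) holds for every block sum $Y$.

For a unit vector $v$, the polynomial $(v^\top h)^2$ has degree at most $2t$. By hypercontractivity its $L^2$ norm on the sphere is $\lesssim1$. Applying Lemma 4 to its nonconstant harmonic components gives

$$\|\mathbb EY-lS\|\lesssim l\beta.\tag{11}$$

It remains to add the $m/l$ independent blocks. If $s\le l$, apply Lemma 1(a) to the matrices $Y-lS$. If $s>l$, apply Lemma 1(b) to the matrices $Y$, with $\xi\lesssim s$ and $\zeta\lesssim m$. In either case the centered sum has norm $\lesssim\sqrt{ms}+s$. Together with (11), this proves (4). □

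### 7.4 Random lengths

For a vector-valued function $\psi$ on $\mathbb R^n$, write

$$\mathcal E(\psi)=\frac1m\sum_i\psi(w_i)\psi(w_i)^\top-\mathbb E_\mu\psi\psi^\top .$$

**Lemma 5.** *Let $\psi$ be a polynomial of degree at most $t$ with $\mathbb E_\mu\psi\psi^\top\preceq I$ and $\|\psi\|^2_{L^{2p}(\mu)}\le s$, where $s\ge1$. Then $\|\psi(w_i)\|_{2p}^2\lesssim s$ and $\|\mathcal E(\psi)\|_p\lesssim\sqrt{s/m}+s/m+\beta$.*

*Proof.* For fixed $\rho$, Proposition 1 bounds the $L^{2p}$ norm of $\psi(\rho\omega_i)$ by the spherical $L^2$ norm of $\psi(\rho\,\cdot)$, and hence by its spherical $L^{2p}$ norm. Integrating over $\rho$ proves the first claim.

Expand $\psi(\rho\omega)=\sum_jq_j(\rho)h^{(j)}(\omega)$ in at most $t+1$ orthonormal polynomials $q_j$ for the law of $\rho$. Then

$$\bar F(\omega):=\mathbb E_\rho\,\psi(\rho\omega)\psi(\rho\omega)^\top=\sum_jh^{(j)}(\omega)h^{(j)}(\omega)^\top .$$

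Each $h^{(j)}$ satisfies the hypotheses of Proposition 1. So $\frac1m\sum_i\bar F(\omega_i)-\mathbb E_\mu\psi\psi^\top$ obeys (4).

Now condition on the directions and apply Lemma 1(b) to the matrices $\psi(w_i)\psi(w_i)^\top$. The resulting random parameters satisfy $\|\xi\|_p\lesssim s$ and $\|\zeta\|_p\lesssim m+s$. The lengths therefore add an error $\lesssim\sqrt{s/m}+s/m$. □

### 7.5 From polynomials to Fourier features

We may assume $a_0\le1$, so that $s\le m$. Put

$$\psi_{\cos}(w)=\mathbf A^{1/2}(\cos w^\top x_j)_j,\qquad\psi_{\sin}(w)=\mathbf A^{1/2}(\sin w^\top x_j)_j .$$

Then $|\psi_{\cos}|^2+|\psi_{\sin}|^2\le L$ and $\widehat\Delta=\|\mathcal E(\psi_{\cos})+\mathcal E(\psi_{\sin})\|$.

*Choice of degree.* Let $|x|\le r$ and $q\ge2$. In both constructions,

$$\|\omega_i^\top x\|_q\le r\min(\sqrt q,\sqrt n),\qquad\|\rho_i\|_q\le\|\sqrt\tau\|_q\big(1+C\sqrt{q/n}\big).$$

Smoothness gives $\|\sqrt\tau\|_q=o(\sqrt q)$. Hence $\|w_i^\top x\|_q\le q\,\delta(q)$, where $\delta(q)\to0$ and $\delta$ depends only on the kernel and $r$. The same bound holds under $\mu$.

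The remainder after the degree-$t$ Taylor polynomial of $\cos w^\top x$ or $\sin w^\top x$ therefore has $L^{2p}$ norm at most

$$\big(2ep\,\delta(2p(t+1))\big)^{t+1}.$$

Given $p$ and $\eta'>0$, this is at most $\Lambda^{-5}$ for $t=t_0+\lceil\eta'\log\Lambda\rceil$, where $t_0$ depends only on $p,\eta',r$ and the kernel. So $\psi_{\cos}$ and $\psi_{\sin}$ are within $\Lambda^{-4}$ of polynomials of degree at most $t$ in $L^{2p}$, both under $\mu$ and under the law of $w_i$.

Choose $p\ge2/\eta^2$ large, and then $\eta'$ small. The factor hidden in $\lesssim$ is then at most a constant times $\Lambda^{\eta/2}$. In the discrete case, $a_0\le1$ gives $n^{(k-1)/2}\ge C_0\Lambda^\eta$. This implies (3) once $C_0$ is large.

Now let $\psi$ be any function within $\Lambda^{-3}$ of such a polynomial in the same sense. Suppose $\mathbb E_\mu\psi\psi^\top\preceq I$ and $1\le s'\le3m$. Suppose also that either $|\psi|^2\le s'$ everywhere, or $\mu$ is Gaussian and $\mathbb E_\mu|\psi|^2\le s'$. Then

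$$\|\mathcal E(\psi)\|_p\lesssim\sqrt{s'/m}+\beta.\tag{12}$$

Indeed, the approximating polynomial has second moment matrix at most $4I$. Its squared $L^{2p}(\mu)$ norm is $\lesssim s'$, by hypercontractivity in the Gaussian case. Lemma 5 applies after rescaling, and replacing the polynomial by $\psi$ costs $\lesssim\Lambda^{-3}\sqrt{s'}$.

Applying (12) to $\psi_{\cos}$ and $\psi_{\sin}$ gives, for the first two values of $s$ in the theorem,

$$\|\widehat\Delta\|_p\lesssim\sqrt{s/m}+\beta.\tag{13}$$

*Removing the linear part.* Take the Gaussian kernel, $m\ge n$ and $s=s_{\rm ort}\le m$. For now $l$ is arbitrary. Write

$$\psi_{\sin}(w)=Bw+z(w),\qquad B=\mathbb E_\mu\psi_{\sin}(w)w^\top .$$

We have $\mathbb E\sin(w^\top x)\,w=e^{-|x|^2/2}x$ and $\mathbb E\sin(w^\top x)\sin(w^\top y)=\sum_{d\text{ odd}}K_d(x,y)$. It follows that

$$BB^\top=\bar{\mathbf K}_1,\qquad\mathbb E_\mu zw^\top=0,\qquad\mathbb E_\mu zz^\top=\bar{\mathbf K}_{\rm odd}.$$

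Estimate (12) applies to $\psi_{\cos}$ and to $z$ with $s'=s$.

For the cross term, put $\vartheta=\|\bar{\mathbf K}_{\rm odd}\|+s/m\in[1/m,2]$. Apply (12) to the stacked vector $(Bw,z/\sqrt\vartheta)$. Its second moment matrix is at most $I$, and its approximation error is at most $\sqrt m\,\Lambda^{-4}$. We may take

$$s'=1+\operatorname{Tr}\bar{\mathbf K}_1+\operatorname{Tr}\bar{\mathbf K}_{\rm odd}/\vartheta .$$

Since $\operatorname{Tr}\bar{\mathbf K}_1\le n\le m$, we have $s'\le3m$ and $\vartheta s'\le4s$. The off-diagonal block, multiplied by $\sqrt\vartheta$, gives

$$\Big\|\frac1m\sum_iBw_iz(w_i)^\top\Big\|_p\lesssim\sqrt{s/m}+\beta .$$

With $\widehat W=\frac1m\sum_iw_iw_i^\top$, we conclude that

$$\big\|\mathbf A^{1/2}(\widehat{\mathbf K}-\mathbf K)\mathbf A^{1/2}-B(\widehat W-I)B^\top\big\|_p\lesssim\sqrt{s_{\rm ort}/m}+\beta.\tag{14}$$

If $l=n$, then $\sum_i\omega_i\omega_i^\top=mI$, and so $\widehat W-I=\frac1m\sum_i(\rho_i^2-1)\omega_i\omega_i^\top$. The variables $\rho_i^2-1$ are centered, with $L^p$ norm at most $Cp/\sqrt n$. Also $\sum_i(\omega_i\omega_i^\top)^2=nmI$. Symmetrization and Khintchine give

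$$\|\widehat W-I\|_p\lesssim\frac{\sqrt{nm}}m\,\big\|\max_i|\rho_i^2-1|\big\|_p\lesssim m^{-1/2}.$$

As $\|B\|\le1$, this proves (13) for $s=s_{\rm ort}$.

### 7.6 The failure probability

For $C_0$ large, (13) gives $\|\widehat\Delta\|_p\le\Lambda^{-\eta/2}a_0/6$. Markov's inequality yields the first bound in (2).

For the second bound we use the inequality of Bousquet (2002). Let $Z$ be a supremum of sums of i.i.d. centered terms, with each term bounded by $U$ in absolute value and each sum having variance at most $V$. Then

$$\mathbb P[Z\ge\mathbb EZ+y]\le\exp\Big(-\frac{y^2}{2V+4U\,\mathbb EZ+2Uy/3}\Big).$$

Let $X_b$ be the contribution of block $b$ to $\mathbf A^{1/2}\widehat{\mathbf K}\mathbf A^{1/2}$. Then $0\preceq X_b\preceq UI$ with $U=lL/m$. Take $Z=\|\sum_b(X_b-\mathbb EX_b)\|$, viewed as a supremum of signed quadratic forms.

By Jensen's inequality, $|Z-\widehat\Delta|\le\mathbb E\widehat\Delta\le a/6$. Hence $\mathbb EZ\le a/3$, and we may take $V=U\|\sum_b\mathbb EX_b\|\le2U$. The event $\widehat\Delta>a$ implies $Z\ge\mathbb EZ+a/2$, which has probability at most $\exp(-a^2/(24U))$. This proves Theorem 2. □

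## 8 PROOF OF THEOREM 3

Since $s_{\rm lin}\le n\le m$, the claim is trivial if $s_{\rm ort}>m$. It is also trivial if $s_{\rm lin}=0$. Otherwise apply (14) to continuous blocks of length one. By Markov's inequality, outside an event of probability $\Lambda^{-1/\eta}$,

$$\widehat\Delta_{\rm iid}\ge\|B(\widehat W-I)B^\top\|-C_0\Lambda^\eta\sqrt{s_{\rm ort}/m}.$$

The law of $\widehat W$ is rotation invariant. We may therefore assume $B^\top B=\operatorname{diag}(b_1,\dots,b_n)$ with $1\ge b_1\ge\dots\ge b_n$. Then $s_{\rm lin}=b_1\sum_{j\ge2}b_j$. Keeping only the off-diagonal entries of the first column gives

$$\|B(\widehat W-I)B^\top\|^2\ge b_1\sum_{j\ge2}b_j\widehat W_{j1}^2 .$$

Condition on the first coordinates of the $w_i$. The right side then has the law of $b_1m^{-2}\chi_m^2\sum_{j\ge2}b_j\xi_j^2$, where the $\xi_j$ are independent standard Gaussians.

For nonnegative weights, Laurent & Massart (2000) prove

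$$\mathbb P\Big[\sum b_j\xi_j^2\le\sum b_j-2\big(y\sum b_j^2\big)^{1/2}\Big]\le e^{-y}.$$

Such a sum is thus below half its mean with probability at most $\exp(-\sum b_j/(16\max b_j))$. For each of our two random factors, this probability is at most $e^{-s_{\rm lin}/16}$. Outside these two events, the squared norm is at least $s_{\rm lin}/(4m)$. □

## 9 PROOF OF THEOREM 4

The diagonal entries of $\mathbf K$ equal one, so $\|\mathbf K\|\ge1$. Each frequency contributes one sine and one cosine feature, so $\operatorname{rank}\widehat{\mathbf K}\le2m$. Apply Theorem 1 on the event $\widehat\Delta\le a$, and bound the probability of its complement by Theorem 2. □
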